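\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\f}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bK}{\mathbb K}
\newcommand{\AN}{\tilde A_N^{\alpha}}

\title{A short proof of integration by parts for the Neumann spectral fractional Laplacian on an interval, with applications to boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_N$ be the Neumann realization of $-\pa_x^2$ on $(0,\pi)$, and let $0<\al<1$. Avdonin and Edward proved that the singular integral extension of $A_N^\al$ can be integrated by parts, without boundary terms, on $H^3$ functions that need not satisfy the Neumann condition. We give a short proof of their theorem, based on one estimate for the second difference of the even periodic extension.

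We also give elementary proofs of two applications to the beam equation
$$u_{tt}+\Delta^2u+\rho(-\Delta)^\al u_t=0,\qquad 0<\al<1,$$
with one $L^2$ boundary control. These are well-posedness for $\rho>0$, and null-controllability in any positive time for $0<\rho<2$, where for Neumann control the data must have mean zero.
\end{abstract}

\section{Introduction}

Let $A_N$ and $A_D$ be the operator $-\pa_x^2$ on $(0,\pi)$ with Neumann and Dirichlet conditions respectively. The normalized eigenfunctions, with eigenvalues $n^2$, are
$$
\f_0=\frac1{\sqrt\pi},\quad \f_n=\sqrt{\frac2\pi}\cos nx\ \mbox{ for }A_N,
\qquad
\f_n=\sqrt{\frac2\pi}\sin nx\ \mbox{ for }A_D\qquad(n\ge1).
$$
For $j=N$ or $D$, let $X_j^p$ be the space of series $v=\sum v_n\f_n$ with $\sum(1+n)^{2p}|v_n|^2<\infty$. The spectral fractional Laplacian is $A_j^\al v=\sum n^{2\al}v_n\f_n$. Throughout the paper, $0<\al<1$.

The structurally damped beam is described by
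\begin{equation}\label{beam}
u_{tt}+u_{xxxx}+\rho A_j^\al u_t=0,\qquad u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1,
\end{equation}
with $\rho>0$. At the endpoints one prescribes $u_x,u_{xxx}$ if $j=N$, and $u,u_{xx}$ if $j=D$. We take three of these four boundary values to be zero, and the fourth to be the control:
\begin{equation}\label{bc}
\pa_x^{3-s}u(\pi,t)=f(t).
\end{equation}
The values $s=0,1,2,3$ correspond to shear, moment, Neumann and Dirichlet control. Thus $j=N$ for even $s$, and $j=D$ for odd $s$.

A controlled solution does not satisfy homogeneous boundary conditions. One therefore needs an extension of the fractional Laplacian to such functions, and a rule for moving it onto a test function. For $A_N$, this rule is the central result of Avdonin and Edward \cite[Theorem 2]{AE2}. Our main purpose is to prove it more simply.

\subsection{Main Results}

Let $p(t,x,y)\ge0$ be the heat kernel of $A_N$, and set
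$$
d\mu(t)=\frac{\al}{\Gamma(1-\al)}\,t^{-1-\al}\,dt,\qquad J(x,y)=\int_0^\infty p(t,x,y)\,d\mu(t).
$$

\noindent{\bf Definition} (\cite{AE2}). For $x\in(0,\pi)$,
\begin{equation}\label{def}
\AN u(x)=\lim_{\ep\to0}\int_{\{y\in(0,\pi):\,|y-x|\ge\ep\}}\big(u(x)-u(y)\big)J(x,y)\,dy .
\end{equation}

\begin{thm}\label{ibp}
Let $\al\in(0,1)$, $u\in C^2[0,\pi]$ and $w\in X_N^2$. Then the limit \eqref{def} exists at every $x\in(0,\pi)$, the function $\AN u$ belongs to $C(0,\pi)\cap L^1(0,\pi)$, and
\begin{equation}\label{formula}
\int_0^\pi \AN u(x)\,w(x)\,dx=\int_0^\pi u(x)\,A_N^\al w(x)\,dx .
\end{equation}
\end{thm}
Since $H^3(0,\pi)\subset C^2[0,\pi]$ and $X_N^3\subset X_N^2$, this contains \cite[Theorem 2]{AE2}.

We turn to the beam. Suppose $j=N$, interpret the damping operator in \eqref{beam} as $\AN$, and let $u=\sum a_n(t)\f_n$ be a smooth solution. Integrating the equation against $\f_n$ and using Theorem \ref{ibp}, we obtain
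\begin{equation}\label{modes}
a_n''+\rho n^{2\al}a_n'+n^4a_n=\beta_nf,\qquad a_n(0)=u^0_n,\quad a_n'(0)=u^1_n,
\end{equation}
where $\beta_n=(-1)^{s+1}\f_n^{(s)}(\pi)$. For each of the four controls, we call $\sum a_n(t)\f_n$ a weak solution if the $a_n$ belong to $H^2(0,T)$ and satisfy \eqref{modes}. This is the notion used in \cite{AE2}, written one mode at a time; see Remark \ref{weak}.

\begin{thm}\label{wp}
Let $\al\in(0,1)$, $\rho>0$, $T>0$ and $s\in\{0,1,2,3\}$. For $(u^0,u^1)\in X_j^{2-s}\times X_j^{-s}$ and $f\in L^2(0,T)$, the system \eqref{beam}--\eqref{bc} has exactly one weak solution $u$. The map $(u^0,u^1,f)\mapsto u$ is bounded into
$$C([0,T];X_j^{2-s})\cap C^1([0,T];X_j^{-s}).$$
\end{thm}

\begin{thm}\label{nc}
Let $\al\in(0,1)$, $0<\rho<2$, $T>0$ and $s\in\{0,1,2,3\}$. Let $(u^0,u^1)\in X_j^{2-s}\times X_j^{-s}$, and if $s=2$ assume $u^0_0=u^1_0=0$. Then some $f\in L^2(0,T)$ steers the weak solution to $u(\cdot,T)=u_t(\cdot,T)=0$, with
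$$\|f\|_{L^2(0,T)}\le C(\al,\rho,T)\big(\|u^0\|_{X_j^{2-s}}+\|u^1\|_{X_j^{-s}}\big).$$
\end{thm}
The results of Theorems \ref{wp} and \ref{nc} also come from \cite{AE2}; our contribution is the proofs. Some of the applications in \cite{AE2} additionally allow $\al=0$, $\al=1$ or $\rho=2$. We do not treat those endpoint values.

The rest of the paper is arranged as follows. After a review of earlier work, Section 2 gives the estimates on exponentials needed for Theorems \ref{wp} and \ref{nc}. Section 3 contains the whole proof of Theorem \ref{ibp} and does not use Section 2. Theorems \ref{wp} and \ref{nc} are proved in Sections 4 and 5, and Section 6 has closing remarks. A standard cutoff function is constructed in the appendix.

\subsection{Literature review}

The Dirichlet counterpart of Theorem \ref{ibp} is due to Edward and is quoted in \cite[Theorem 1]{AE2}. It was extended to $C^2$ domains, for $\al<1/2$, in \cite{AE1}.

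The proof of the Neumann formula in \cite{AE2} expands $J$ by the method of images and splits it into a diagonal part, a boundary part and a continuous remainder. The singular parts are treated by Taylor expansion and explicit integration, with $\al=1/2$ as a separate case. For each part, the limit in $\ep$ is exchanged with the integral in $x$. A further argument is then needed to show that $\AN w=A_N^\al w$. We also start from the method of images, but apply it to $u$. A single majorant then gives existence, continuity and integrability for all $\al\in(0,1)$. The limit in $\ep$ is taken only at a fixed point, and $\AN$ is never applied to $w$.

The tools are familiar. Writing the fractional Laplacian with second differences and finding its symbol by Fubini's theorem is standard on $\bR^n$; see \cite[Section 3]{DPV}. Even reflection is used for the spectral Neumann operator in, for example, \cite{MN}. The closest result is the pointwise formula on the torus of Roncal and Stinga \cite[Theorem 2.5]{RS}. It applies to the even extension of $u$ when $\al<1/2$. For $\al\ge1/2$ it requires a H\"older continuous derivative, whereas the extension has a corner unless $u'(0)=u'(\pi)=0$. Estimate \eqref{major} below handles these corners.

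Null-controllability is derived in \cite{AE2} from a complex window estimate, which rests on the biorthogonal families of \cite{SAI} and \cite{AEI}. Related Ingham-type inequalities for mildly damped beams are in \cite{E}. We prove the estimate we need directly. The argument combines Ingham's idea of a weight that makes the diagonal dominant \cite{I}, a Gevrey cutoff \cite[Section 1.3]{Ho}, and the separate treatment of finitely many frequencies, in the spirit of Haraux \cite{Ha}. Unlike \cite{SAI}, we do not track the constant as $T\to0$.

\section{Frequency set and window estimate}

The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Frequency set}

Let $n_0$ be the least positive integer with $\rho n_0^{2\al}<2n_0^2$, and let $\bK=\{k\in\bZ:|k|\ge n_0\}$. If $\rho<2$, then $n_0=1$. For $n\ge n_0$, the characteristic roots of \eqref{modes} are
$$
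\la_{\pm n}=-\frac\rho2n^{2\al}\pm i\omega_n,\qquad \omega_n=\sqrt{n^4-\rho^2n^{4\al}/4}\ \ge\ cn^2 .
$$
Note that $|\la_k|=k^2$.

\begin{lemma}\label{freq}
Let $\al\in(0,1)$ and $\rho,T>0$, and let $k,l$ range over $\bK$.

A) $|\la_l-\la_k|\ge|l^2-k^2|$ and $|\Re(\la_l-\la_k)|\le\frac\rho2|\la_l-\la_k|^\al$.

B) $\sum_{k\ne l}|\la_l-\la_k|^{-2}<\infty$, the sum being over both indices.

C) The map $g\mapsto\big(\int_0^Tg(t)e^{\la_kt}dt\big)_k$ is bounded from $L^2(0,T)$ to $\ell^2$.
\end{lemma}
Proof: Part A follows from $|\la_k|=k^2$ and the inequality $|a^\al-b^\al|\le|a-b|^\al$ for $a,b\ge0$.

In part B, the terms with $l=-k$ are $O(k^{-4})$. By part A, the others are controlled by $\sum_{m>n\ge1}(m-n)^{-2}(m+n)^{-2}<\infty$.

For part C, the Gram matrix of the exponentials has diagonal entries at most $T$. Its other entries have modulus at most $2/|\la_l+\bar\la_k|\le2/|\la_l-\la_k|$, so they form a Hilbert--Schmidt matrix. The Gram matrix is therefore bounded on $\ell^2$, which is equivalent to the claim. $\Box$

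\subsection{Complex window estimate}

Fix $\tau>0$ and $\gamma\in(\al,1)$. The appendix provides $\psi\in C^\infty(\bR)$, supported in $[-\tau,-\tau/2]$, such that $\Psi(z)=\int\psi(t)e^{zt}dt$ satisfies
\begin{equation}\label{cutoff}
\Psi(0)=1,\qquad |\Psi(z)|\le C\exp\big(\tau|\Re z|-c|z|^\gamma\big),\quad z\in\mathbb C .
\end{equation}

\begin{prop}\label{win}
Let $\al\in(0,1)$, $0<\rho<2$ and $\tau>0$. Every finite sum $F(t)=q_0+q_1t+\sum_{k\ne0}b_ke^{\la_kt}$ satisfies
$$|q_0|+|q_1|+\sum_{k\ne0}|b_k|\le C(\al,\rho,\tau)\,\|F\|_{L^2(-\tau,\tau)} .$$
\end{prop}
Proof: Write $\|F\|$ for the norm on the right. Since $\gamma>\al$, Lemma \ref{freq}A and \eqref{cutoff} give $|\Psi(\la_l-\la_k)|\le C/|\la_l-\la_k|$ for $k\neq l$. By Lemma \ref{freq}B, we can fix $L$ so large that the matrix
$$M_{kl}=\Psi(\la_l-\la_k),\qquad |k|,|l|>L,$$
differs from the identity by at most $1/2$ in Hilbert--Schmidt norm. Then $\|\xi\|_{\ell^2}\le2\|M\xi\|_{\ell^2}$ for all $\xi\in\ell^2$.

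Let $P(z)=z^2\prod_{0<|k|\le L}(z-\la_k)$ and $\xi_l=P(\la_l)b_l$, so that $P(\pa_t)F=\sum_{|l|>L}\xi_le^{\la_lt}$. Integration by parts gives
$$
(M\xi)_k=\int\psi(t)e^{-\la_kt}\,P(\pa_t)F(t)\,dt=\int F(t)\,P(-\pa_t)\big[\psi(t)e^{-\la_kt}\big]\,dt .
$$
As $t\le-\tau/2$ on the support of $\psi$, it follows that
$$|(M\xi)_k|\le C|k|^{4L+4}e^{-\rho\tau|k|^{2\al}/4}\,\|F\| .$$
The right side is square summable in $k$, so $\|\xi\|_{\ell^2}\le C\|F\|$. By Lemma \ref{freq}A, $|P(\la_l)|\ge l^4$ for $|l|>L$. The Cauchy--Schwarz inequality now gives $\sum_{|l|>L}|b_l|\le C\|F\|$.

On $(0,\tau)$ we have $|e^{\la_lt}|\le1$. Subtracting the terms with $|l|>L$ from $F$, we find
$$\Big\|q_0+q_1t+\sum_{0<|k|\le L}b_ke^{\la_kt}\Big\|_{L^2(0,\tau)}\le C\|F\| .$$
The functions on the left form a fixed, finite, linearly independent set. Hence their coefficients are also bounded by $C\|F\|$. $\Box$

\section{Proof of Theorem \ref{ibp}}

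For functions $u,v$ on $[0,\pi]$, we write $U,V$ for their even, $2\pi$-periodic extensions to $\bR$. Constants may depend on $u$ and $\al$.

\medskip
\noindent{\bf Step 1: reflection.}
Let $G_t(h)=(4\pi t)^{-1/2}e^{-h^2/4t}$, so that $\int_\bR G_t(h)\cos nh\,dh=e^{-tn^2}$. The method of images says that
$$\int_0^\pi v(y)\,p(t,x,y)\,dy=\int_\bR V(x+h)\,G_t(h)\,dh .$$
Indeed, both sides are continuous in $v\in L^2(0,\pi)$ and equal $e^{-tn^2}\cos nx$ for $v(y)=\cos ny$.

Set $K(h)=\int_0^\infty G_t(h)\,d\mu(t)$. Rescaling $t$ shows that $K(h)=K(1)|h|^{-1-2\al}$, with $K(1)<\infty$. If $v$ is bounded and vanishes near $x$, then $V(x+h)K(h)$ is integrable in $h$, and Fubini's theorem gives
\begin{equation}\label{unfold}
\int_0^\pi v(y)\,J(x,y)\,dy=\int_\bR V(x+h)\,K(h)\,dh .
\end{equation}
Also, by Tonelli's theorem and an integration by parts in $t$,
\begin{equation}\label{symbol}
\int_0^\infty2(1-\cos nh)K(h)\,dh=\int_0^\infty(1-e^{-tn^2})\,d\mu(t)=n^{2\al}.
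\end{equation}

\medskip
\noindent{\bf Step 2: an absolutely convergent formula.}
For $h>0$, let
$$\delta_h(x)=2U(x)-U(x+h)-U(x-h).$$
Fix $x\in(0,\pi)$ and let $d=d(x)=\min(x,\pi-x)$. Since $U$ is bounded and Lipschitz, $|\delta_h(x)|\le C\min(1,h)$. For $h\le d$, Taylor's theorem gives $|\delta_h(x)|\le Ch^2$. Hence, for all $h>0$,
$$|\delta_h(x)|\le Ch\min(1,h/d)\le Ch\,(h/d)^\al .$$
Together with $|\delta_h(x)|\le C$, this yields
\begin{equation}\label{major}
|\delta_h(x)|\,K(h)\le C\,d(x)^{-\al}\min\big(h^{-\al},h^{-1-2\al}\big).
\end{equation}
Because $0<\al<1$, the right side is an integrable function of $x\in(0,\pi)$ times an integrable function of $h\in(0,\infty)$.

For $\ep<d$, apply \eqref{unfold} to $v_\ep(y)=(u(x)-u(y))\chi_{\{|y-x|\ge\ep\}}$. If $|h|<d$, then $x+h\in(0,\pi)$. Pairing $h$ with $-h$ in this range, we see that the truncated integral in \eqref{def} equals
$$\int_\ep^d\delta_h(x)K(h)\,dh+\int_{|h|\ge d}V_\ep(x+h)K(h)\,dh .$$
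Let $\ep\to0$. The first term converges by \eqref{major}. In the second, $K$ is integrable and $V_\ep(x+h)\to U(x)-U(x+h)$ uniformly. So the limit \eqref{def} exists, and
\begin{equation}\label{second}
\AN u(x)=\int_0^\infty\delta_h(x)K(h)\,dh .
\end{equation}
By \eqref{major}, this function is integrable on $(0,\pi)$. By dominated convergence, it is continuous there.

\medskip
\noindent{\bf Step 3: cosine coefficients.}
The function $\delta_h$ is even and $2\pi$-periodic, so
\begin{align*}
\int_0^\pi\delta_h(x)\cos nx\,dx
&=\frac12\int_{-\pi}^{\pi}U(x)\big(2\cos nx-\cos n(x-h)-\cos n(x+h)\big)\,dx\\
&=2(1-\cos nh)\int_0^\pi u(x)\cos nx\,dx .
\end{align*}
Integrate against $K(h)\,dh$. Fubini's theorem applies by \eqref{major}, and \eqref{second} and \eqref{symbol} give
\begin{equation}\label{coef}
\int_0^\pi\AN u(x)\,\f_n(x)\,dx=n^{2\al}u_n,\qquad n\ge0 .
\end{equation}
Since $w\in X_N^2$, we have $\sum|w_n|<\infty$, so $\sum w_n\f_n$ converges uniformly to $w$. As $\AN u\in L^1$, we conclude from \eqref{coef} and Parseval's identity that
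$$\int_0^\pi\AN u\;w\,dx=\sum_{n\ge0}n^{2\al}u_nw_n=\int_0^\pi u\,A_N^\al w\,dx .\qquad\Box$$

\begin{remark}
Two facts that serve as ingredients in \cite{AE2} are consequences of \eqref{coef}. First, $\AN w=A_N^\al w$ for $w\in X_N^3$, since the two sides have the same cosine coefficients. Second, $\int_0^\pi\AN u\,w\,dx=\int_0^\pi u\,\AN w\,dx$ for all $u,w\in C^2[0,\pi]$. Indeed, $u_n$ and $w_n$ are then $O(n^{-2})$, so both sides equal $\sum n^{2\al}u_nw_n$.
\end{remark}

\section{Well-posedness for the damped beam}

{\bf Proof of Theorem \ref{wp}.}
Each equation \eqref{modes} has a unique solution, which depends continuously on its data in $C^1[0,T]$. It therefore suffices to estimate the modes $n\ge n_0$, for which $|\beta_n|=\sqrt{2/\pi}\,n^s$.

For $k\in\bK$ and $n=|k|$, set $y_k=(a_n'-\la_{-k}a_n)/\beta_n$. Since $y_n-y_{-n}=2i\omega_na_n/\beta_n$ and $\omega_n\asymp n^2$, we have
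\begin{equation}\label{norms}
|y_n|^2+|y_{-n}|^2\asymp n^{2(2-s)}|a_n|^2+n^{-2s}|a_n'|^2 .
\end{equation}
Equation \eqref{modes} becomes $y_k'=\la_ky_k+f$. Extending $f$ by zero to $\bR$, we obtain
\begin{equation}\label{duh}
y_k(t)=e^{\la_kt}y_k(0)+\int_0^Te^{\la_kr}f(t-r)\,dr,\qquad 0\le t\le T .
\end{equation}
The first term is continuous in $t$ with values in $\ell^2$, by dominated convergence, and has norm at most $\|y(0)\|_{\ell^2}$. By Lemma \ref{freq}C and the continuity of translation in $L^2$, the second term is also continuous in $\ell^2$, with norm at most $C\|f\|_{L^2}$. The theorem follows from \eqref{norms}. $\Box$

\begin{remark}\label{weak}
Let $w$ be a solution of $w_{tt}+A_j^2w-\rho A_j^\al w_t=0$ with finitely many modes. Then \eqref{modes} gives
$$\Big[\langle u_t,w\rangle-\langle u,w_t\rangle+\rho\langle u,A_j^\al w\rangle\Big]_0^T=(-1)^{s+1}\int_0^Tf(t)\,\pa_x^sw(\pi,t)\,dt .$$
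By the estimates above, applied also to $w$ with time reversed, this extends by density to terminal data in $X_j^s\times X_j^{s-2}$. Conversely, the identity determines $u(\cdot,T)$ and $u_t(\cdot,T)$. Thus our solutions agree with those defined by testing against the adjoint problem, as is done in \cite{AE2}.
\end{remark}

\section{Null controllability}

{\bf Proof of Theorem \ref{nc}.}
Let $E=\|u^0\|_{X_j^{2-s}}+\|u^1\|_{X_j^{-s}}$, $\tau=T/2$ and $g(t)=f(\tau-t)$. By \eqref{duh}, all modes with $n\ge1$ are brought to zero at time $T$ exactly when
\begin{equation}\label{mom}
\int_{-\tau}^\tau g(t)e^{\la_kt}\,dt=-e^{\la_k\tau}y_k(0),\qquad k\ne0 .
\end{equation}
For odd $s$ there is no other mode. For $s=2$ we have $\beta_0=0$, so $a_0\equiv0$ by hypothesis. For $s=0$ we have $\beta_0\ne0$, and the conditions $a_0'(T)=a_0(T)=0$ read
$$\beta_0\int_{-\tau}^\tau g\,dt=-u^1_0,\qquad \beta_0\int_{-\tau}^\tau(\tau+t)\,g\,dt=-u^0_0-Tu^1_0 .$$
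These prescribe the moments of $g$ against $1$ and $t$. When $s\ne0$, we prescribe those two moments to be zero.

By \eqref{norms}, every prescribed moment has modulus at most $CE$. Define a linear functional on the span of $\{1,t,e^{\la_kt}\}$ by assigning to each function its prescribed moment. By Proposition \ref{win}, this functional is well defined and has norm at most $CE$ with respect to $L^2(-\tau,\tau)$. The Hahn--Banach and Riesz theorems give a function $g$ with the prescribed moments and $\|g\|_{L^2}\le CE$. If the data are real, the real part of the resulting $f$ is also a null control. $\Box$

\section{Conclusion}

The simplifications come from two observations.

1. A failure of the Neumann condition produces only a corner in the even extension. In \eqref{major} a corner costs at most the integrable factor $d(x)^{-\al}$, so Fubini's theorem applies and no boundary term appears.

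2. Differences of frequencies satisfy $|\Re z|\le\frac\rho2|z|^\al$. Since $\al<1$, a single Gevrey cutoff absorbs the growth caused by the real parts, and no biorthogonal family has to be constructed.

Both observations require $\al<1$, and the first relies on the reflection symmetry of the interval. We make no claim about variable coefficients or general domains.

\section{Appendix}

{\bf Construction of the cutoff in \eqref{cutoff}.}
This is the classical infinite convolution; compare \cite[Section 1.3]{Ho}. Let $\ell_m=\kappa m^{-1/\gamma}$ for $m\ge1$, with $\kappa$ chosen so that $\sum\ell_m=\tau/2$. Let $Y_m$ be independent random variables, uniform on $[0,\ell_m]$. The law of $-\tau/2-\sum Y_m$ is supported in $[-\tau,-\tau/2]$, and its transform is
$$\Psi(z)=e^{-\tau z/2}\prod_{m\ge1}\frac{1-e^{-\ell_mz}}{\ell_mz}.$$
The $m$-th factor has modulus at most $e^{\ell_m|\Re z|}\min\big(1,2/(\ell_m|z|)\big)$. The minimum is at most $1/e$ whenever $m\le(\kappa|z|/(2e))^\gamma$. This proves \eqref{cutoff}. In particular, $\Psi$ decays faster than any power on the imaginary axis, so the law has a density $\psi\in C^\infty(\bR)$. $\Box$

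\end{document}
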